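# The Price of Local Optima in Variational Inference for Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field variational inference (VB) and collapsed variational inference (CVB) for latent Dirichlet allocation are known to have nearly equal free energies at their global optima. Both are run by coordinate ascent, which need not find those optima. We ask how the algorithms compare at the points they actually reach. First, we find the exact per-word cost of each algorithm's worst local optimum. For a small Dirichlet parameter $\alpha$, it is asymptotic to $1/\alpha$ for VB and to $\log(1/\alpha)$ for CVB. Second, we analyze the standard uniform initialization. For fixed $\alpha<1/2$, with $m$ words and $3\le k\le\sqrt m$ topics, the worst-case excess free energy of either algorithm is $\Theta(m\log k/\log m)$. The two outputs can differ by this order, although the two optima differ by $O(k)$ on long documents. VB can be the loser when $\alpha\le 1/10$, and CVB can be the loser when $\alpha=1/2$. A simple warm start removes the effect.

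## 1 Introduction

Latent Dirichlet allocation (LDA) [1] describes a document as a mixture of topics. Its posterior is usually approximated, and two standard deterministic methods are mean field variational inference (VB) [1] and collapsed variational inference (CVB) [2]. Each minimizes a free energy that bounds the negative log probability of the document.

Mukherjee and Blei [3] proved that on long documents the two minimum free energies differ by $O(k)$, where $k$ is the number of topics. The per-word difference thus vanishes like $k/m$ in the document length $m$. They pointed out that their theorem concerns global optima, while their experiments run both algorithms to local optima from a common start. We ask what replaces their guarantee for the quantities those experiments measure.

Later theory does not settle this. Zhong, Mukherjee and Sen [4] show that both global optima are within relative entropy $O(k\log(m/k+2))$ of the posterior, and that this is tight. The statistical guarantees of [5, 6] also concern global optima. Awasthi and Risteski [7] analyze the iterations, but under structural assumptions and after replacing the VB update by its long-document limit, the EM update for mixture weights. Negative results include the hardness of MAP inference [8] and an instability of mean field inference when topics are also unknown [9]. The closest work is by Asuncion et al. [10]. They observe that VB in effect subtracts about $1/2$ from each topic count, and show empirically that this matters for small hyperparameters. That variational methods prune components is also well known [11].

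We determine how much pruning can cost. At an arbitrary local optimum the cost per word need not vanish, and we compute its worst value exactly. From the uniform start it does vanish, but only at the rate $\log k/\log m$. The upper bounds hold for all topics and all documents, and each has a matching lower bound. To our knowledge, these are the first tight worst-case guarantees for the output of either algorithm.

## 2 Coordinate ascent for latent Dirichlet allocation

Fix topics $\beta_1,\dots,\beta_k$ and a symmetric Dirichlet parameter $\alpha\in(0,1]$. LDA draws proportions $\theta\sim\mathcal D(\alpha)$, and then for each position $i$ draws a topic $z_i\sim\theta$ and a word $x_i\sim\beta_{z_i}$. We are given a document $\vec x=x_{1:m}$ with $p(\vec x)>0$, and write $b_{ij}=\beta_{j,x_i}$. Throughout,

$$2\le k\le\sqrt m,\qquad \ell=2+\log(1/\alpha).$$

Both algorithms maintain an $m\times k$ matrix $\phi$ whose row $\phi_i$ is a distribution for $z_i$. Let $N_j$ count the occurrences of topic $j$ when the $z_i\sim\phi_i$ are independent, and let $n_j=\mathbb EN_j=\sum_i\phi_{ij}$. Put

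$$G(\vec n)=\log\frac{\Gamma(k\alpha)}{\Gamma(k\alpha+m)}+\sum_j\log\frac{\Gamma(\alpha+n_j)}{\Gamma(\alpha)}.$$

After VB's Dirichlet factor is optimized out, the free energies are

$$\mathcal F_{\rm VB}(\phi)=\sum_{ij}\phi_{ij}\log\frac{\phi_{ij}}{b_{ij}}-G(\vec n),\qquad \mathcal F_{\rm CVB}(\phi)=\sum_{ij}\phi_{ij}\log\frac{\phi_{ij}}{b_{ij}}-\mathbb E\,G(\vec N).$$

They are finite when $\phi$ is *admissible*, meaning that $\phi_{ij}=0$ wherever $b_{ij}=0$. Terms with zero coefficient are omitted from all sums. For $A\in\{\mathrm{VB},\mathrm{CVB}\}$, the *excess*

$$\mathcal E_A(\phi)=\mathcal F_A(\phi)+\log p(\vec x)\ge0$$

is the relative entropy ($\mathrm{RE}$) from the approximation to the corresponding posterior.

**The algorithms.** A sweep updates rows $i=1,\dots,m$ by

$$\phi_{ij}\leftarrow \frac{b_{ij}w_{ij}}{Z_i},\qquad \log w_{ij}=\begin{cases}\psi(\alpha+n_j)&\text{for VB},\\ \mathbb E\log(\alpha+N_j^{-i})&\text{for CVB}.\end{cases}\tag{1}$$

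Here $Z_i$ normalizes the row, $\psi$ is the digamma function, and $N_j^{-i}$ omits position $i$. VB computes the weights from the matrix at the start of the sweep. CVB computes them exactly from the current matrix. In either case we call that matrix, and its column sums, the ones *in force*.

**What the algorithms return.** A sweep is a continuous map of the compact set of admissible matrices, and it strictly lowers $\mathcal F_A$ except at a fixed point. Hence the free energy converges, and every limit point is a fixed point. We write $\mathcal E_A^\infty$ for the limiting excess from the uniform start $\phi_{ij}=1/k$, which is the initialization in [1]. The difference between the free energies that the algorithms report is $\mathcal E_{\rm VB}^\infty-\mathcal E_{\rm CVB}^\infty$.

## 3 Relative performance at local optima

Each algorithm is governed by one number. Let $P_\lambda$ be Poisson with mean $\lambda$, and define

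$$h_{\rm VB}(\lambda)=\psi(\alpha+\lambda),\qquad h_{\rm CVB}(\lambda)=\mathbb E\log(\alpha+P_\lambda),$$

$$\delta_A(\lambda)=\log\lambda-h_A(\lambda),\qquad r_A=\sup_{\lambda>0}\delta_A(\lambda).$$

The number $r_A$ measures how strongly the algorithm can discount a topic with a small count.

**Theorem 1.** *Every fixed point $\phi$ of algorithm $A$ satisfies*

$$\mathcal E_A(\phi)\le r_A\,m+O(k\ell\log m),$$

*with an absolute implied constant. Conversely, fix $\alpha$ and $0<r<r_A$. For all large $m$ and every $k$, there are topics, a document and a fixed point $\phi$ that is a local minimum of $\mathcal F_A$ with $\mathcal E_A(\phi)\ge rm$.*

**Proposition 1.** *Both constants are nonnegative, and both are positive for $\alpha<1/2$. Moreover:*

1. *As $\alpha\to0$, $r_{\rm VB}\sim1/\alpha$ and $r_{\rm CVB}\sim\log(1/\alpha)$.*
2. *If $\alpha\le1/10$, then $r_{\rm VB}>r_{\rm CVB}$.*
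3. *If $\alpha=1/2$, then $r_{\rm CVB}>r_{\rm VB}=0$.*

For illustration, at $\alpha=0.1$ the constants are about $4.9$ nats per word for VB and $0.62$ for CVB. The uniform start avoids such bad fixed points, but only slowly as $m$ grows.

**Theorem 2.** *There is an absolute constant $C$ such that, for either algorithm, all topics and all documents,*

$$\mathcal E_A^\infty\le C\,(r_A+\ell)\,\frac{m\log k}{\log m}.$$

**Theorem 3.** *Fix $\alpha$ and $g>1$. For all large $m$ and all $3\le k\le\sqrt m$, there are topics and a document on which, for each algorithm $A$,*

$$\mathcal E_A^\infty=\begin{cases}\Omega(m\log k/\log m)&\text{if } r_A>\log g,\\ O(k\log m)&\text{if } r_A<\log g.\end{cases}$$

*The implied constants and the required length depend only on $\alpha$ and $g$.*

Taking $\log g$ below $r_A$, or between the two constants, gives the answer to our question.

**Corollary 1.** *Fix $\alpha$, and let $m$ be large and $3\le k\le\sqrt m$. If $r_A>0$, the supremum of $\mathcal E_A^\infty$ over topics and documents is $\Theta(m\log k/\log m)$. The same holds for the supremum of $\mathcal E_{\rm VB}^\infty-\mathcal E_{\rm CVB}^\infty$ when $\alpha\le1/10$, and for the supremum of $\mathcal E_{\rm CVB}^\infty-\mathcal E_{\rm VB}^\infty$ when $\alpha=1/2$.*

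Thus neither side of the inequality $0\le\mathrm{VB}-\mathrm{CVB}\le O(k)$ for the optima carries over to the outputs. There is, however, a cheap repair, related to the suggestion in [10] to add $1/2$ to the hyperparameters.

**Corollary 2.** *Take any fixed point of VB with Dirichlet parameter $1/2$, and run either algorithm from it with the true parameter $\alpha$. The resulting excess is $O(k\ell\log m)$.*

### 3.1 Preliminary lemmas

Let $L(\theta)=\sum_i\log\sum_jb_{ij}\theta_j$. Let $\theta^*$ maximize it over the simplex, and put $L^*=L(\theta^*)$ and $p_i^*=\sum_jb_{ij}\theta_j^*$. We use the EM functional [12]

$$J(\phi)=\sum_{ij}\phi_{ij}\log\frac{b_{ij}\,n_j}{m\,\phi_{ij}}.$$

Jensen's inequality gives $J(\phi)\le L(\vec n/m)\le L^*$. Let $\pi_{ij}=b_{ij}\theta_j^*/p_i^*$ and $\pi_{+j}=\sum_i\pi_{ij}$. Then $J(\pi)=L^*+\sum_j\pi_{+j}\log(\pi_{+j}/m\theta_j^*)\ge L^*$, so $J(\pi)=L^*$.

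**Lemma 1.** *For admissible $\phi$, $\ \mathcal E_A(\phi)=L^*-J(\phi)+O(k\ell\log m)$.*

*Proof.* By Stirling's formula, $\log\Gamma(\alpha+n)=n\log n-n+O(\ell\log m)$ uniformly on $[0,m]$, and $G(\vec n)=\sum_jn_j\log(n_j/m)+O(k\ell\log m)$. Also

$$0\le\mathbb E[N_j\log N_j]-n_j\log n_j\le\operatorname{Var}(N_j)/n_j\le1.$$

So both free energies equal $-J(\phi)+O(k\ell\log m)$. Finally, $-\mathcal F_A(\pi)\le\log p(\vec x)\le L^*$. ∎

**Lemma 2.** *Let $\phi$ and $\vec n$ be in force at an update of row $i$.*

(a) *$w_{ij}\le n_j+\alpha$, and $\delta_A(\lambda)\le\ell/\lambda$ for all $\lambda>0$.*

(b) *$\log(n_j/w_{ij})\le\delta_A(n_j)+\phi_{ij}\min\{\ell,2\ell/n_j\}$.*

(c) *$\log(n_j/w_{ij})\le\min\{r_A+\ell,\ 3\ell/n_j\}$, and $w_{ij}\ge n_j-3\ell$.*

(d) *Fix $\alpha$ and $\lambda$. If column $j$ has at most $M$ nonzero entries, each at most $\lambda/M$, then $w_{ij}\le(1+o(1))e^{h_A(\lambda)}$ as $M\to\infty$.*

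*Proof.* Part (c) follows from (a), (b) and $e^{-u}\ge1-u$.

For VB, (b) holds without its last term, and (d) holds because $\psi$ is increasing. The inequalities $\log u-1/u\le\psi(u)\le\log u$ give (a), and also $r_{\rm VB}\le1/\alpha$.

For CVB, $w_{ij}\le n_j+\alpha$ is Jensen's inequality. For integers $p\ge0$,

$$\log\frac{1+p}{\alpha+p}\le\log\Big(1+\frac1{\alpha+p}\Big)\le\frac\ell{1+p}.$$

Since $\mathbb E(1+P_\lambda)^{-1}=(1-e^{-\lambda})/\lambda$, Jensen's inequality gives $\mathbb E\log(1+P_\lambda)\ge\log\lambda$. Hence $\delta_{\rm CVB}(\lambda)\le\ell/\lambda$. Using $(1+p)/(\alpha+p)\le1/\alpha$ instead gives $r_{\rm CVB}\le\log(1/\alpha)$. We also get

$$h_{\rm CVB}'(\lambda)=\mathbb E\log\Big(1+\frac1{\alpha+P_\lambda}\Big)\le\ell\min\{1,1/\lambda\}.\tag{2}$$

A sum of independent Bernoulli variables is dominated in convex order by the Poisson variable of the same mean. This is the limiting form of Hoeffding's comparison [13], which is also Lemma 2 of [3]. So $\log w_{ij}\ge h_{\rm CVB}(n_j-\phi_{ij})$, and (2) gives (b).

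In (d), $N_j^{-i}$ is stochastically dominated by a Binomial$(M,\lambda/M)$ variable. This converges in law to $P_\lambda$ and has bounded mean, so the expected logarithms converge. ∎

*Proof of Proposition 1.* Since $h_A(\lambda)\le\log(\alpha+\lambda)$, Lemma 2(a) gives $\delta_A(\lambda)\to0$ as $\lambda\to\infty$. Hence $r_A\ge0$.

Let $\alpha\le1/10$. Using $\psi(u)=\psi(1+u)-1/u$ and $\psi(1.11)<0$ for VB, and (2) for CVB,

$$r_{\rm VB}\ge\delta_{\rm VB}(\alpha^2)\ge\frac1{\alpha+\alpha^2}-2\log\frac1\alpha,\qquad r_{\rm CVB}\ge\delta_{\rm CVB}(1/\ell)\ge\log\frac1\alpha-\log\ell-1.$$

With the upper bounds in the preceding proof, this gives part 1. It also gives part 2, because $u/1.1>3\log u$ for $u\ge10$.

Let $\alpha=1/2$. The classical inequality $\psi(\lambda+1/2)>\log\lambda$ gives $r_{\rm VB}=0$. For $u\ge1$ we have $\log\frac{u+1/2}{u-1/2}\ge\frac1u+\frac1{12u^3}$. Taking $u=1+P_\lambda$ and applying Jensen's inequality,

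$$h_{\rm CVB}'(\lambda)\ge\frac{1-e^{-\lambda}}\lambda+\frac1{12(1+\lambda)^3}>\frac1\lambda\quad\text{for large }\lambda.$$

So $\delta_{\rm CVB}$ eventually decreases strictly to $0$, and $r_{\rm CVB}>0$.

For $\alpha<1/2$, positivity of $r_{\rm CVB}$ follows by monotonicity in $\alpha$. Positivity of $r_{\rm VB}$ follows from $\psi(u)=\log(u-1/2)+O(u^{-2})$. ∎

### 3.2 Fixed points

Suppose a sweep produces $\phi$, with column sums $\vec n$. Substituting $b_{ij}=\phi_{ij}Z_i/w_{ij}$ into $J(\pi)$ and $J(\phi)$ gives $L^*-J(\phi)=R+X$, where

$$R=L^*-\sum_i\log\frac{Z_i}m=\sum_{ij}\pi_{ij}\log\frac{\phi_{ij}\,\pi_{+j}}{\pi_{ij}\,w_{ij}},\qquad X=\sum_{ij}\phi_{ij}\log\frac{w_{ij}}{n_j}.\tag{3}$$

**Lemma 3.** *At a fixed point, $L^*-J(\phi)\le\sum_j\pi_{+j}\,\delta_A(n_j)+(2\ell+1)k$.*

*Proof.* The matrix in force is $\phi$ itself. Lemma 2(a) gives $X\le k\alpha\le k$. The log-sum inequality gives $\sum_i\pi_{ij}\log(\phi_{ij}\pi_{+j}/\pi_{ij})\le\pi_{+j}\log n_j$. Hence, by Lemma 2(b) and $\pi_{ij}\le1$,

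$$R\le\sum_{ij}\pi_{ij}\log\frac{n_j}{w_{ij}}\le\sum_j\pi_{+j}\delta_A(n_j)+2\ell k.\qquad∎$$

*Proof of Theorem 1.* The upper bound follows from Lemmas 1 and 3.

For the converse, choose $g$ with $r<\log g<r_A$, and then $\lambda$ with $ge^{h_A(\lambda)}<\lambda$. Rescaling a row of $b$ changes neither the updates nor the excess. So we may take $m$ copies of one word with row $(g,1,0,\dots,0)$.

Let $Q$ be the set of admissible matrices with $\phi_{i1}\le\lambda/m$ for all $i$. When a matrix in $Q$ is in force and $m$ is large, Lemma 2(c,d) bounds the updated entry by

$$\phi_{i1}\le\frac{g\,w_{i1}}{w_{i2}}\le(1+o(1))\frac{ge^{h_A(\lambda)}}m<\frac\lambda m.$$

Thus a sweep maps $Q$ into its interior relative to the admissible matrices. A minimizer $\phi$ of $\mathcal F_A$ on $Q$ must be a fixed point, so it lies in this interior and is a local minimum. It has $J(\phi)\le L(\vec n/m)\le g\lambda$, whereas $L^*=m\log g$. Lemma 1 completes the proof. ∎

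*Proof of Corollary 2.* Lemma 3 and Proposition 1(3) give $L^*-J=O(k)$ at the starting point. Neither $L^*$ nor $J$ depends on the Dirichlet parameter. Apply Lemma 1 with the true $\alpha$, and recall that sweeps never raise the excess. ∎

### 3.3 The uniform start

Let $\phi^t$ be the matrix after $t$ sweeps, with $\phi^0_{ij}=1/k$. Let $R_t$ and $X_t$ be the quantities (3) for sweep $t$, and put

$$U_t=L^*-J(\phi^t)=R_t+X_t\ge0,\qquad\kappa=\frac{12(r_A+\ell)}{\log m}.$$

The next lemma adapts the relative entropy potential that Cover [14] and Csiszár and Tusnády [15] used for EM. The new point is that the same potential limits how much of $\pi$ can sit on pruned topics.

**Lemma 4.** *There are numbers $\Psi_t\ge0$, with $\Psi_0\le m(1+\log k)$, such that*

$$R_t\le\Psi_{t-1}-\Psi_t+\kappa(\Psi_{t-1}+\Psi_t+m).$$

*Proof.* Let $y^t_{ij}=\log(\pi_{ij}/\phi^t_{ij})$. Put $c_{ij}=1$ for VB, and $c_{ij}=\sum_{i'\le i}\pi_{i'j}/\pi_{+j}$ for CVB. In both cases $\sum_ic_{ij}\pi_{ij}\ge\pi_{+j}/2$. Define

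$$\Psi_t=m+\sum_{ij}c_{ij}\pi_{ij}y^t_{ij}.$$

The bound on $\Psi_0$ is immediate. Since $\pi_{ij}y^t_{ij}\ge-\phi^t_{ij}$,

$$\Psi_t\ge\sum_{ij}c_{ij}\pi_{ij}\max\{y^t_{ij},0\}.\tag{4}$$

Write $n^{t,i}$ and $y^{t,i}$ for the values in force when row $i$ is updated in sweep $t$. By (3),

$$R_t=\sum_{ij}\pi_{ij}\Big(\log\frac{\pi_{+j}}{n^{t,i}_j}-y^t_{ij}\Big)+\sum_{ij}\pi_{ij}\log\frac{n_j^{t,i}}{w_{ij}}.\tag{5}$$

The log-sum inequality gives $\pi_{+j}\log(\pi_{+j}/n^{t,i}_j)\le\sum_{i'}\pi_{i'j}y^{t,i}_{i'j}$. Average this over $i$ with weights $\pi_{ij}/\pi_{+j}$. Row $i'$ has its old value with total weight $c_{i'j}$, and its new value otherwise. So the first sum in (5) is at most $\Psi_{t-1}-\Psi_t$.

For the second sum, let $\tau=m^{1/6}$, and call topic $j$ *starved* if $n^{t,i}_j<\tau$ for some $i$. By Lemma 2(c), the other topics contribute at most $3\ell m^{5/6}$. Starved topics with $\pi_{+j}<2\tau^2$ have total mass at most $2k\tau^2\le2m^{5/6}$. For each remaining starved topic, the log-sum inequality at the relevant $i$ gives

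$$\sum_{i'}c_{i'j}\pi_{i'j}y^{t,i}_{i'j}\ge\tfrac12\pi_{+j}\log\tau.$$

Each $y^{t,i}_{i'j}$ equals $y^{t-1}_{i'j}$ or $y^t_{i'j}$. So by (4), these topics have total mass at most $12(\Psi_{t-1}+\Psi_t)/\log m$.

By Lemma 2(c), a unit of starved mass contributes at most $r_A+\ell$. The lemma follows because $5m^{5/6}\le12m/\log m$. ∎

It remains to control $X_t$. For CVB the counts move during a sweep, so $X_t$ can be of first order in the step size. We show that the first-order part telescopes.

**Lemma 5.** *We have $\mathcal E_A(\phi^1)=O(m\log k+k\ell\log m)$. For every $T\ge1$,*

$$\sum_{t=1}^TX_t\le\frac12\sum_{t=1}^TU_t+2\,\mathcal E_A(\phi^1)+2m+kT.$$

*Proof.* Let $\nu_j=\phi^t_{\cdot j}/n^t_j$ be the normalized $j$th column, ignoring zero columns. Since $\log u\le u-1$,

$$X_t\le\sum_{ij}\nu_{ij}w_{ij}-m.$$

For VB this is at most $k$, and the second claim follows.

For CVB, define the antisymmetric form

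$$\omega(u,v)=\tfrac12\sum_{i,i'}\operatorname{sign}(i'-i)\,u_iv_{i'},\qquad|\omega(u,v)|\le\tfrac12\|u\|_1\|v\|_1.$$

Jensen's inequality gives $w_{ij}\le\alpha+\sum_{i'<i}\phi^t_{i'j}+\sum_{i'>i}\phi^{t-1}_{i'j}$. Therefore

$$\sum_i\nu_{ij}w_{ij}\le\alpha+\tfrac12n^t_j+\tfrac12n^{t-1}_j+\omega(\nu_j,\phi^{t-1}_{\cdot j}),$$

and summing over $j$ yields

$$X_t\le k+\sum_j\omega(\nu_j,\phi^{t-1}_{\cdot j}).\tag{6}$$

In particular $X_1\le k+m/2$.

Now let $t\ge2$, and let $\nu^*_j$ be the probability vector proportional to $(b_{ij}/p^*_i)_i$. Optimality of $\theta^*$ gives $\sum_ib_{ij}/p_i^*\le m$. With $d_j=\|\nu_j-\nu^*_j\|_1\le2$, Pinsker's inequality gives

$$U_t=\sum_{ij}\phi^t_{ij}\log\frac{\nu_{ij}}{b_{ij}/(mp_i^*)}\ge\sum_jn^t_j\,\mathrm{RE}(\nu_j\|\nu_j^*)\ge\frac12\sum_jn^t_jd_j^2.\tag{7}$$

Put $D_j=\phi^{t-1}_{\cdot j}-\phi^t_{\cdot j}$. Because $\omega(\nu_j,\phi^t_{\cdot j})=0$,

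$$\omega(\nu_j,\phi^{t-1}_{\cdot j})=\omega(\nu^*_j,D_j)+\omega(\nu_j-\nu_j^*,D_j).$$

Summed over $j$ and $t=2,\dots,T$, the first term telescopes to at most $m$.

For the second term, let $H_j^2=\sum_i\big(\sqrt{\phi^{t-1}_{ij}}-\sqrt{\phi^t_{ij}}\big)^2$. By Cauchy–Schwarz, $\|D_j\|_1\le2H_j\sqrt{n^t_j}+H_j^2$. Hence

$$\omega(\nu_j-\nu^*_j,D_j)\le d_jH_j\sqrt{n^t_j}+H_j^2\le\tfrac14n^t_jd_j^2+2H_j^2.$$

Updating row $i$ lowers $\mathcal F_{\rm CVB}$ by exactly $\mathrm{RE}(\phi^{t-1}_i\|\phi^t_i)$. Since $\mathrm{RE}(p\|q)\ge\sum(\sqrt p-\sqrt q)^2$, the total of $H_j^2$ over all $j$ and all $t\ge2$ is at most $\mathcal E_A(\phi^1)$. With (6) and (7), this proves the second claim.

In the first sweep of either algorithm, all counts in force at row $i$ are at least $(m-i+1)/k$. Also $Z_i\ge p_i^*\min_jw_{ij}$. By Lemma 2(c),

$$R_1\le\sum_{s=1}^m\Big(\log\frac{mk}s+\frac{3\ell k}s\Big)=O(m\log k+k\ell\log m).$$

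The bound on $X_1$ and Lemma 1 give the first claim. ∎

*Proof of Theorem 2.* We must show that $\mathcal E^\infty_A=O(\kappa m\log k)$. Note that $k\ell\log m=O(\kappa m)$. If $\kappa>1/4$, the first claim of Lemma 5 suffices.

Otherwise $\ell\le\log m$, so $\mathcal E_A(\phi^1)=O(m\log k)$. Let $T_0=\lfloor1/(4\kappa)\rfloor$, so that $1/(8\kappa)\le T_0\le\log m$, and let $\Psi^*=\max_{0\le t\le T_0}\Psi_t$. Lemmas 4 and 5 give a number $B=O(m\log k)$ such that, for all $0\le T\le T_0$,

$$\frac12\sum_{t=1}^TU_t+\Psi_T\le B+\frac12\Psi^*.$$

Hence $\Psi^*\le2B$, and then $\sum_{t\le T_0}U_t\le4B$. Some $t$ therefore has $U_t\le32\kappa B$. Lemma 1 and monotonicity of the excess finish the proof. ∎

## 4 A synthetic document that separates the algorithms

We now prove Theorem 3. The document consists of a common word and a rare word. Topic 1 specializes in the rare word, but at first $k-2$ decoy topics explain that word so well that topic 1 is pruned. Topic 2 is slightly better than the decoys on the common word, and slowly displaces them. Topic 1 is then needed, and $r_A$ decides whether it can return.

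**The construction.** In this section constants may depend on $\alpha$ and $g$, and $m$ is large. Let $\sigma=\log g-1+1/g>0$. For each algorithm with $r_A>\log g$, fix $\lambda_A$ with $ge^{h_A(\lambda_A)}<\lambda_A$. Fix $a\ge\max\{1,2/\sigma\}$ with $a\ge6eg(1+1/\lambda_A)$ for each such algorithm. Put

$$\eta=\frac{\log k}{1000\log m},\qquad M=\Big\lfloor\frac{\eta m}{10a}\Big\rfloor,\qquad\varepsilon=\frac Mm.$$

Then $M\to\infty$ and $k/m=o(\varepsilon)$, uniformly in $k$. The words may appear in any order, and the rows of $b$ are as follows.

| word | occurrences | topic 1 | topic 2 | topics $3,\dots,k$ |
|---|---|---|---|---|
| common | $m-M$ | $0$ | $1+\eta$ | $1$ |
| rare | $M$ | $g/\varepsilon$ | $1$ | $a$ |

To obtain genuine topics, scale both rows down and give the remaining probability to a third word.

A subscript $0$ denotes a sum over the decoys, as in $\phi_{i0}$, $n_0$ and $w_{i0}$. Let $\rho_i=\phi_{i2}/\phi_{i0}$, with initial value $\bar\rho=1/(k-2)$. An update sets $\rho_i=(1+\eta)w_{i2}/w_{i0}$ in a common row, and a smaller multiple of $w_{i2}/w_{i0}$ in a rare row.

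**The likelihood.** The derivative of $L$ in the direction that moves mass from a decoy to topic 2 is at least

$$\frac1{1-\theta_1}\Big(\frac{(m-M)\eta}{1+\eta}-aM\Big)>0.$$

So $\theta^*$ is supported on topics 1 and 2. Let $L_2$ be the value of $L$ when all mass is on topic 2. Moving the decoy mass there shows that

$$L(\vec n/m)\le L_2+M\log(1+gn_1/M)\le L_2+gn_1.\tag{8}$$

On the other hand, taking $\theta_1=(1-1/g)\varepsilon$ and $\theta_2=1-\theta_1$ gives

$$L^*-L_2\ge m\log(1-\theta_1)+M\log g\ge M(\sigma-\varepsilon)\ge\sigma M/2.\tag{9}$$

**Topic 2 is never pruned.** We claim that $\rho_i\ge\bar\rho$ in every common row at all times. Suppose this holds for the matrix in force. Then common rows have $\phi_{i2}\ge1/k$, so

$$n_2\ge(m-M)/k.\tag{10}$$

Also $n_0\le n_2/\bar\rho+M$ and $n_2/\bar\rho\ge m/4$. By Lemma 2,

$$\frac{w_{i2}}{w_{i0}}\ge\bar\rho\,\frac{1-O(k/m)}{1+4\varepsilon}\ge\frac{\bar\rho}{1+\eta}.$$

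This proves the claim, and with it (10), at all times.

**The decoys survive for a long time.** Number the row updates $u=1,2,\dots$, and date each row by its latest update. Give initial row $i$ the date $i-m$. Let $q_u=\bar\rho\,e^{100\eta(1+u/m)}$. We claim that, as long as $q_u\le3$, a row dated $u$ has $\rho_i\le q_u$.

This holds for the initial rows. Assume it for dates before $u$. Then every common row in force has $\phi_{i0}\ge1/4$. The rows in force have distinct dates, so at least $m/4$ common rows are dated $u-m/2$ or earlier. These carry at least $1/16$ of $n_0$. Therefore

$$n_2=\sum_i\rho_i\phi_{i0}\le q_un_0\Big(1-\frac{1-e^{-50\eta}}{16}\Big)\le(1-3\eta)\,q_un_0.$$

By Lemma 2, (10) and $n_0\ge(m-M)/4$, the updated ratio is at most $(1+\eta)(1+O(k/m))(1-3\eta)q_u\le q_u$. This proves the claim.

Since $k\bar\rho\le3$, we have $q_u\le3$ throughout the first $T=\lfloor10\log m\rfloor-1$ sweeps. During those sweeps $w_{i0}\ge m/6$.

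**If $r_A>\log g$, topic 1 is lost.** Write $\lambda=\lambda_A$ and $Y=\max\{\lambda,\ M\max_i\phi_{i1}\}$. After the first sweep only rare rows use topic 1, so $n_1\le Y\le m$. In sweeps $2,\dots,T$, every updated entry satisfies

$$M\phi_{i1}\le M\,\frac{(g/\varepsilon)(Y+1)}{am/6}\le\frac Ye.$$

Each sweep thus divides $Y$ by at least $e$ until it equals $\lambda$. This happens before sweep $T$.

Once $Y=\lambda$, a rare row has $Z_i\ge w_{i2}+w_{i0}\ge m-O(k)$, whatever happens to the decoys. By Lemma 2(d), its updated entry satisfies

$$M\phi_{i1}\le(1+o(1))\,ge^{h_A(\lambda)}<\lambda.$$

So $n_1\le\lambda$ forever. Now (8), (9) and Lemma 1 give

$$\mathcal E^\infty_A\ge\sigma M/2-O(k\log m)=\Omega(m\log k/\log m).$$

**If $r_A<\log g$, topic 1 returns.** Let $\phi$ be a limit point of the run. It is a fixed point and satisfies (10). In rare rows $Z_i\ge w_{i2}+w_{i0}\ge2m/3$, so

$$\phi_{i2}\le2n_2/m,\qquad\phi_{i1}\le2g(n_1+1)/M.\tag{11}$$

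Summing $\phi_{i0}=\phi_{i2}/\rho_i$ over all rows gives

$$n_0\le\frac{n_0+k}{n_2-3\ell}\Big(\frac{n_2}{1+\eta}+2a\varepsilon n_2\Big)\le(n_0+k)\Big(1-\frac\eta4\Big).$$

Hence $n_0\le4k/\eta=o(m)$, and rare rows have $Z_i\le m(1+gn_1/M+o(1))$. By Lemma 2(b) and (11), $w_{i1}\ge n_1e^{-r_A-o(1)}$. Summing (1) over the rare rows,

$$n_1\ge\frac{ge^{-r_A-o(1)}\,n_1}{1+gn_1/M+o(1)}.$$

Since $n_1>0$ and $ge^{-r_A}>1$, this forces $n_1=\Omega(M)$.

The matrix $\pi$ uses only topics 1 and 2, and $\pi_{+1}\le M$. Lemmas 2(a) and 3 therefore give

$$L^*-J(\phi)\le\ell M/n_1+\ell m/n_2+O(k)=O(k).$$

By Lemma 1, $\mathcal E^\infty_A=O(k\log m)$. This completes the proof of Theorem 3. ∎

## 5 Conclusion

In the worst case, the difference between VB and CVB on long documents comes from where coordinate ascent stops. The worst local optimum costs $r_A$ nats per word, and the worst run from the uniform start costs order $\log k/\log m$ per word. When $r_A>0$, both dwarf the $k/m$ difference between the optima. For the same reason, when $\alpha<1/2$ the value reached by VB approaches that of its long-document EM limit only logarithmically, if uniformity over topics is required.

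For practice, collapsing has a benefit that the global comparison does not show: under sparse priors it reduces the worst per-word cost from about $1/\alpha$ to about $\log(1/\alpha)$. A stronger guarantee is available for either algorithm by first running VB with Dirichlet parameter $1/2$.

Two questions remain. Theorems 2 and 3 match in $k$ and $m$, but we have not determined the best dependence of their constants on $\alpha$. Also, the document of Section 4 is adversarial and its constants are small. We have run no experiments, and do not know how often late pruning occurs on natural text.
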